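\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\cycl}{\#\mathrm{cycl}}

\begin{document}

\title[The Ewens Estimator by Two Transpositions]{A Short Proof of the Formula for the Mean Conjugate Estimator under Ewens Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sample covariance matrix is singular whenever there are fewer observations than variables. Tucci and Wang proposed to regularize it by averaging its conjugates by permutation matrices under the Ewens measure, and their main theorem gives this average in closed form. In this paper we give a short proof of that theorem, for all complex matrices and all values of the parameter. Two transpositions compare each event in the average with one fixed event, and the formula follows by multiplying out two binomials. The proof uses no smaller symmetric group, no sampling algorithm and no induction, and it does not need the normalizing constant of the measure. The formula for their hybrid estimator is obtained as a corollary.
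\end{abstract}

\maketitle

\section{Introduction}

In statistics, signal processing and finance one often has to estimate the covariance matrix $\Sigma$ of a centered random vector in $\mathbb{C}^m$ from $n<m$ observations $x_1,\ldots,x_n$. The sample covariance matrix
\[
K=\frac1n\sum_{s=1}^n x_sx_s^*
\]
then has rank at most $n$, and it must be modified before it can be inverted. The usual remedy is diagonal loading, which replaces $K$ by $\alpha K+\beta I_m$ (see \cite{LW} for the choice of the coefficients). Marzetta, Tucci and Simon \cite{MTS} suggested instead to compress $K$ to a random subspace and to average over the subspace.

Tucci and Wang \cite{TW} introduced a discrete counterpart of this idea, the \emph{mean conjugate estimator}
\[
K_\theta=\E(M_\sigma KM_\sigma^*),
\]
where $M_\sigma$ is the matrix of a permutation drawn from the Ewens measure with parameter $\theta>0$. The uniform case $\theta=1$ had been treated by Viana \cite{Viana}. The main theorem of Tucci and Wang \cite[Theorem 3.1]{TW} is an explicit formula for $K_\theta$, and their asymptotic analysis, risk computation and simulations for this estimator all rest on it. To compute an off-diagonal entry they distinguish five cases for the pair $(\sigma(i),\sigma(j))$, and in each case they erase two points to reach a permutation of $m-2$ letters. A second argument with five cases is needed for their hybrid estimator.

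Shorter derivations can be extracted from the literature on random permutations. F\'eray \cite[Lemma 2.1]{Feray} found the probability that an Ewens permutation takes prescribed values at prescribed points, using the Chinese restaurant process (see also Wiroonsri \cite[Proposition 3.1]{Wir}). The formula for $K_\theta$ follows by summing these probabilities. Pinsky and Schickentanz \cite[Section 2]{PS} use the last two steps of the same process to compute the probability of an inversion, which is an entry of $K_\theta$ for one particular $K$. These arguments are the closest to ours.

We observe that only ratios of probabilities are needed, and that these can be found without leaving the group $S_m$. The only input is the classical fact that detaching a point from its cycle creates one more cycle. With a suitable labelling of the values of $(\sigma(i),\sigma(j))$ the ratios factor, and the five cases are replaced by the expansion of one product.

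The complete proof is given in Section \ref{sec:ewens}. In Section \ref{sec:hybrid}, we deduce the formula for the hybrid estimator by applying the main theorem to a matrix of rank one. In Section \ref{sec:comments}, we compare the proof with the earlier ones. Appendix \ref{sec:invcov} gives a direct proof of a separate result of \cite{TW} on the estimator of \cite{MTS}.

\medskip
{\bf Notation:} We write $[m]=\{1,\ldots,m\}$ and $S_m$ for its group of permutations, with the product $(\tau\sigma)(i)=\tau(\sigma(i))$. The number of cycles of $\sigma$, fixed points included, is $\cycl(\sigma)$. The transposition of $i$ and $k$ is $\tau_{ik}$, and $\tau_{ii}$ is the identity. We use $\delta_{ik}$ for the Kronecker delta, $\mathbf e$ for the column vector of ones and $A^+$ for the Moore--Penrose inverse of $A$. Summation indices run over $[m]$. Results of \cite{TW} are numbered as in the arXiv version.

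\section{The mean conjugate estimator}\label{sec:ewens}

Fix $\theta>0$. The Ewens measure is the probability measure $\PP$ on $S_m$ for which $\PP(\sigma)$ is proportional to $\theta^{\cycl(\sigma)}$. The permutation matrix $M_\sigma$ has entries $M_\sigma(i,k)=\delta_{\sigma(i)k}$. Hence for $K=(a_{ij})$ the matrix $K_\theta=\E(M_\sigma KM_\sigma^*)$ has entries
\[
(K_\theta)_{ij}=\E\,a_{\sigma(i)\sigma(j)}.
\]
Throughout we put $t=\theta-1$, so that $\theta^{\delta_{ik}}=1+t\delta_{ik}$.

\begin{theorem}[Theorem 3.1, \cite{TW}]\label{thm:main}
For every $K=(a_{ij})\in\mathbb{C}^{m\times m}$ and every $\theta>0$,
\begin{equation}\label{eq:diag}
(K_\theta)_{ii}=\frac{(\theta-1)a_{ii}+\tr(K)}{\theta+m-1},
\end{equation}
and for $i\neq j$,
\begin{equation}\label{eq:off}
(K_\theta)_{ij}=\frac{(\theta^2-1)a_{ij}+(\theta-1)a_{ji}
+(\theta-1)\sum_{k\neq i,j}(a_{ik}+a_{kj})+\sum_{k\neq l}a_{kl}}
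{(\theta+m-1)(\theta+m-2)}.
\end{equation}
\end{theorem}

\begin{remark}
In \cite{TW} the numerator of \eqref{eq:off} is also written as
\[
\theta^2a_{ij}+(\theta-1)a_{ji}+\theta\sum_{k\neq i,j}(a_{ik}+a_{kj})
+\sum_{k\neq i,\ l\neq j,\ k\neq l}a_{kl}.
\]
This is the same expression, with the terms in row $i$ or column $j$ taken out of $\sum_{k\neq l}a_{kl}$.
\end{remark}

\begin{remark}
Let $A$ be the matrix $K$ with its diagonal set to zero, and let $Q=tI_m+\mathbf e\mathbf e^T$. Then the numerator of \eqref{eq:off} is the $(i,j)$ entry of $QAQ+tA^T$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\sigma(i)=k\neq i$, then $\tau_{ik}\sigma$ is obtained from $\sigma$ by splitting the cycle $(i\;k\,\cdots)$ into $(i)(k\,\cdots)$, so it has one more cycle. Including the trivial case $k=i$, we get
\begin{equation}\label{eq:swap}
\PP(\sigma)=\theta^{\delta_{ik}-1}\,\PP(\tau_{ik}\sigma)
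\qquad\text{whenever }\sigma(i)=k.
\end{equation}
Left multiplication by $\tau_{ik}$ maps $\{\sigma(i)=k\}$ bijectively onto $\{\sigma(i)=i\}$. Thus $\PP(\sigma(i)=k)$, as a function of $k$, is proportional to $1+t\delta_{ik}$. These weights add up to $m+t$, which proves \eqref{eq:diag}.

Now fix $i\neq j$. Since $\tau_{ik}$ maps $[m]\setminus\{i\}$ onto $[m]\setminus\{k\}$, the events
\[
B_{kl}=\{\sigma(i)=k,\ \sigma(j)=\tau_{ik}(l)\},
\qquad k\in[m],\quad l\in[m]\setminus\{i\},
\]
partition $S_m$. Left multiplication by $\tau_{ik}$ maps $B_{kl}$ bijectively onto $B_{il}$. Left multiplication by $\tau_{jl}$, which fixes $i$, maps $B_{il}$ bijectively onto $B_{ij}$. Using \eqref{eq:swap} twice,
\begin{equation}\label{eq:product}
\PP(B_{kl})=\theta^{\delta_{ik}-1}\,\PP(B_{il})
=\theta^{\delta_{ik}-1}\theta^{\delta_{jl}-1}\,\PP(B_{ij}).
\end{equation}
Thus $\PP(B_{kl})$ is proportional to $(1+t\delta_{ik})(1+t\delta_{jl})$, and these weights add up to $N=(m+t)(m-1+t)$. Therefore
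\begin{equation}\label{eq:expand}
\begin{split}
N\,(K_\theta)_{ij}
&=\sum_{k}\sum_{l\neq i}(1+t\delta_{ik})(1+t\delta_{jl})\,a_{k,\tau_{ik}(l)}\\
&=\sum_{k\neq l}a_{kl}+t\sum_{l\neq i}a_{il}
+t\Big(a_{ji}+\sum_{k\neq j}a_{kj}\Big)+t^2a_{ij},
\end{split}
\end{equation}
where in the third term we used $\tau_{ij}(j)=i$ and $\tau_{ik}(j)=j$ for $k\neq j$. Taking $a_{ij}$ out of the two middle sums gives \eqref{eq:off}, because $2t+t^2=\theta^2-1$.
\end{proof}

\section{The hybrid estimator}\label{sec:hybrid}

Let $1\le p\le m$, and let $V_\sigma$ be the matrix formed by the first $p$ rows of $M_\sigma$, where $\sigma$ follows the Ewens measure. The hybrid estimators of $\Sigma$ and $\Sigma^{-1}$ defined in \cite{TW} are
\[
K_{\theta,m,p}=\E\big(V_\sigma^T(V_\sigma KV_\sigma^T)V_\sigma\big)
\quad\text{and}\quad
\tilde K_{\theta,m,p}=\E\big(V_\sigma^T(V_\sigma KV_\sigma^T)^+V_\sigma\big).
\]
Let $u$ be the column vector with $u_i=1$ for $i\le p$ and $u_i=0$ for $i>p$. The five expressions listed in \cite[Theorem 4.1]{TW} are obtained by substituting the possible values of $u_i$ and $u_j$ in the next statement.

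\begin{theorem}[Theorem 4.1, \cite{TW}]\label{thm:hybrid}
For every $K=(a_{ij})\in\mathbb{C}^{m\times m}$ we have $(K_{\theta,m,p})_{ij}=w_{ij}a_{ij}$, where
\[
w_{ii}=\frac{p+tu_i}{m+t}
\qquad\text{and}\qquad
w_{ij}=w_{ji}=\frac{(p+tu_i)(p-1+tu_j)}{(m+t)(m-1+t)}\quad\text{for } i<j.
\]
\end{theorem}

\begin{remark}
Let $K=D=\mathrm{diag}(d_1,\ldots,d_n,0,\ldots,0)$ with $d_1,\ldots,d_n$ nonzero and $p\le n$. The matrix $V_\sigma DV_\sigma^T$ is diagonal and $(V_\sigma DV_\sigma^T)^+=V_\sigma D^+V_\sigma^T$. Theorem \ref{thm:hybrid} applied to $D^+$ therefore gives
\[
\tilde K_{\theta,m,p}=\frac{p}{\theta+m-1}D^+
+\frac{\theta-1}{\theta+m-1}\,\mathrm{diag}(d_1^{-1},\ldots,d_p^{-1},0,\ldots,0).
\]
This corrects \cite[Theorem 4.4]{TW}, where the coefficients for $i\le p$ and for $p<i\le n$ are interchanged. For instance, if $D=\mathrm{diag}(1,1,0)$ and $p=1$, the $(1,1)$ entry is $\PP(\sigma(1)=1)=\theta/(\theta+2)$, while the formula stated there gives $1/(\theta+2)$.
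\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:hybrid}]
The matrix $V_\sigma^TV_\sigma$ is diagonal with $i$th entry $u_{\sigma^{-1}(i)}$. Since $\sigma$ and $\sigma^{-1}$ have the same number of cycles, they have the same law. Hence
\[
(K_{\theta,m,p})_{ij}=a_{ij}\,\E\big(u_{\sigma(i)}u_{\sigma(j)}\big)
=a_{ij}\big((uu^T)_\theta\big)_{ij}.
\]
The matrix $(uu^T)_\theta$ is symmetric, and by \eqref{eq:diag} its diagonal entries are the $w_{ii}$. For the matrix $uu^T$, the last line of \eqref{eq:expand} equals
\[
p(p-1)+t(p-1)u_i+t\big(u_iu_j+(p-1)u_j\big)+t^2u_iu_j.
\]
If $i<j$ then $u_iu_j=u_j$, so this is $(p+tu_i)(p-1+tu_j)$.
\end{proof}

\section{Comments}\label{sec:comments}

The relation \eqref{eq:swap} is classical. It describes the reversal of one step of the Chinese restaurant process of Dubins and Pitman (see \cite{Aldous}). It also underlies the erasing of points in \cite{TW} and the factorization of Jucys \cite{Jucys},
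\[
\sum_{\sigma\in S_m}\theta^{\cycl(\sigma)}\sigma
=\prod_{i=1}^m\Big(\theta+\sum_{k<i}\tau_{ik}\Big).
\]
Once the process or the factorization has been established, the product law \eqref{eq:product} can be read from its last two steps, after relabelling. We therefore claim no novelty for this law. What we add is its direct derivation by ratios, and its use as the system of coordinates in which $K_\theta$ is computed.

The earlier routes need more than \eqref{eq:swap}. The proof in \cite{TW} sets up five correspondences with $S_{m-2}$ and uses the normalizing constants of two Ewens measures. F\'eray's proof \cite{Feray} relies on the invariance of the measure under conjugation, on the inductive fact that the restaurant process produces it, and on a rule that translates prescribed values into seating choices. Wiroonsri \cite{Wir} argues by induction on the number of prescribed values. There is also a folklore argument, in which the prescribed arrows are contracted, their completions are identified with permutations of the resulting paths, and the sum of $\theta^{\cycl}$ over $S_{m-2}$ is evaluated. These last three arguments apply to any number of points. To obtain $K_\theta$ from any of them, one still has to sort the pairs $(k,l)$ by the number of cycles closed by the arrows $i\to k$ and $j\to l$. The computation of Pinsky and Schickentanz \cite{PS} starts from the restaurant process and treats four cases.

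None of these steps occurs in Section \ref{sec:ewens}. The common factor $\PP(B_{ij})$ is never evaluated separately, and the denominator of \eqref{eq:off} appears as the sum of the weights. The two-cycle $(i\;j)$, which is responsible for the term $(\theta-1)a_{ji}$, needs no probability computation of its own, since it is the event $B_{jj}$.

As a check, take $a_{kl}=1$ for $k>l$ and $a_{kl}=0$ otherwise. For $i<j$, equation \eqref{eq:expand} gives
\[
\PP\big(\sigma(i)>\sigma(j)\big)
=\frac{\binom m2+(\theta-1)(m-j+i)}{(\theta+m-1)(\theta+m-2)},
\]
in agreement with \cite[equation (2.1)]{PS}.

\appendix
\section{The $\mathrm{invcov}_p$ estimator}\label{sec:invcov}

Let $\Phi$ be Haar distributed on the set of complex $p\times m$ matrices with $\Phi\Phi^*=I_p$. The estimator of $\Sigma^{-1}$ proposed in \cite{MTS} is $\mathrm{invcov}_p(K)=\E\big(\Phi^*(\Phi K\Phi^*)^{-1}\Phi\big)$. The following result is independent of Theorem \ref{thm:main}. It is proved in \cite{TW} by means of Schur polynomials and an integral formula for the eigenvalues. The unitary invariance already used in \cite{MTS} is enough.

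\begin{theorem}[Theorem 2.4, \cite{TW}]
Let $D=\mathrm{diag}(d_1,\ldots,d_m)$ be such that $C=\mathrm{invcov}_p(D)$ is defined. Then $C$ is a polynomial in $D$.
\end{theorem}

\begin{proof}
Let $U$ be a unitary matrix with $UDU^*=D$. Replacing $\Phi$ by $\Phi U$, which has the same law, gives $C=U^*CU$. Letting $U$ run over the diagonal matrices with entries $\pm1$ shows that $C$ is diagonal. If $d_i=d_j$, the choice $U=M_{\tau_{ij}}$ shows that $C_{ii}=C_{jj}$. By Lagrange interpolation there is a polynomial $f$ with $f(d_i)=C_{ii}$ for all $i$, and then $C=f(D)$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Aldous}
D. J. Aldous, \emph{Exchangeability and related topics}, \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII, Lecture Notes in Math. 1117, Springer, 1985, 1--198.

\bibitem{Feray}
V. F\'eray, \emph{Asymptotic behavior of some statistics in Ewens random permutations}, Electron. J. Probab. 18 (2013), no. 76, 1--32.

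\bibitem{Jucys}
A.-A. A. Jucys, \emph{Symmetric polynomials and the center of the symmetric group ring}, Rep. Math. Phys. 5 (1974), 107--112.

\bibitem{LW}
O. Ledoit and M. Wolf, \emph{A well-conditioned estimator for large-dimensional covariance matrices}, J. Multivariate Anal. 88 (2004), 365--411.

\bibitem{MTS}
T. L. Marzetta, G. H. Tucci and S. H. Simon, \emph{A random matrix-theoretic approach to handling singular covariance estimates}, IEEE Trans. Inform. Theory 57 (2011); arXiv:1010.0601.

\bibitem{PS}
R. G. Pinsky and D. T. Schickentanz, \emph{Inversions in random permutations under the Ewens sampling distribution with and without a prescribed number of fixed points}, preprint (2025), arXiv:2510.20654.

\bibitem{TW}
G. H. Tucci and K. Wang, \emph{New methods for handling singular sample covariance matrices}, IEEE Trans. Inform. Theory 65 (2019), no. 2; arXiv:1111.0235.

\bibitem{Viana}
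M. A. G. Viana, \emph{The covariance structure of random permutation matrices}, Algebraic Methods in Statistics and Probability, Contemp. Math. 287, Amer. Math. Soc., 2001.

\bibitem{Wir}
N. Wiroonsri, \emph{Stein's method using approximate zero bias couplings with applications to combinatorial central limit theorems under the Ewens distribution} (2017), arXiv:1707.03546.

\end{thebibliography}

\end{document}
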